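\documentclass[1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\inte}{int}

\begin{document}
\begin{frontmatter}

\title{Neural Network-Based Control of Nonlinear Systems: Exact Tracking and Sharp Size Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural Networks (NNs) that imitate predictive controllers are cheap to evaluate, but the available guarantees typically leave a steady-state error or require a regular optimal policy. This paper removes both restrictions for discrete-time affine nonlinear systems. In the proposed scheme, a feedforward NN supplies the weighting matrices of a one-step-ahead problem. For any bound on the approximation error, a sufficiently large design parameter yields exponential convergence of the tracking error to zero, constraint satisfaction, and an infinite-horizon cost within a prescribed factor of the optimum. One finite NN serves a whole compact set of references. The required stabilizability and steerability conditions are necessary for any controller. The paper also determines what is achievable when the NN output is applied directly. With $W$ weights, disturbances of size $\delta$, and a $C^s$ steady-state map on $m$-dimensional references, the tracking error can be made $O(\delta+W^{-2s/m})$, with an exponent independent of the state dimension. For noninteger $s>1$, a matching lower bound holds for one fixed system.
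\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:Intro}

Predictive control treats nonlinear dynamics and constraints systematically, but its online optimization is often too slow. A common remedy is to solve the problem offline, train a Neural Network (NN) on the solutions, and place the NN in the loop. One must then ask how much stability and accuracy survive the approximation.

Li, Swensen, and Hosseinzadeh \cite{LSH} study this question for a one-step-ahead scheme that selects an input and a Lyapunov matrix. Their main result \cite[Theorem 3]{LSH}, which reappears in \cite{LSH2}, asserts that if the NN errors are bounded and a design parameter $\theta$ is large enough, then the tracking error is ultimately bounded by a number $\vartheta$. Subsection \ref{sec:Structure} shows that increasing $\theta$ cannot bring this number to zero, and that the underlying scheme needs repair.

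Other guarantees have their own restrictions. In \cite{Hertneck,Nubert}, the NN error is treated as a disturbance of a robust predictive controller, which gives convergence to a neighborhood of the target. A deterministic certificate of this type is derived in \cite{Alsmeier}, under regularity conditions on the optimizer along the trajectory. Ref.~\cite{Wang} proves practical stability from a bound on suboptimality; convergence is exact if that bound is assumed to have no additive term. The safeguard of \cite{Hose} stores a backup input sequence and needs a feasible initialization. For linear systems, \cite{Pauli} certifies offset-free tracking for a given NN, and \cite{LiYou} gives network sizes that suffice to reach a target set around the origin. The continuous-time architectures of \cite{Nakamura} build in the Linear Quadratic Regulator (LQR) at one known equilibrium, and their approximation theory assumes a smooth optimal feedback. The closest existence result is due to Sontag \cite{Sontag}: an asymptotically controllable system that is locally stabilizable by linear feedback can be stabilized on compact sets by a threshold network with a linear part. It treats one equilibrium and does not address cost.

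To our knowledge, no earlier result gives exact and nearly optimal tracking of a continuum of references, with an inexact NN, under necessary conditions only. Nor do we know of a sharp relation between network size and tracking error. The contributions of this paper are: i) a scheme for which the conclusion of \cite[Theorem 3]{LSH} holds with $\vartheta=0$ (Theorem \ref{thm:Main}), under conditions that no controller can dispense with (Theorem \ref{thm:Nec}); and ii) matching upper and lower bounds on the tracking error of a NN of given size whose output is applied directly (Theorems \ref{thm:Upper} and \ref{thm:Lower}).

Four features distinguish these results from prior work. First, the optimal policy may be discontinuous, and the NN error need not vanish at the target. Second, state and input constraints are satisfied, the cost is nearly optimal, and the reference may move. Third, the guarantee can be obtained from the training loss on a finite dataset. Fourth, the optimal error exponent depends on the dimension $m$ of the reference and not on the dimension $n$ of the state. Uniform approximation of a $C^s$ policy by $W$ weights gives the rate $W^{-2s/(n+m)}$, whereas we obtain $W^{-2s/m}$ and need smoothness of the steady-state map only.

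Several ingredients are borrowed. Value functions serve as control Lyapunov functions in \cite{Kellett}, and the cost estimate is the relaxed dynamic programming argument of \cite{Grune}. Learned weights for a one-step problem appear in \cite{Abdufattokhov}, and discontinuous policies are represented by minimizing a learned continuous function in \cite{Florence}. Feeding back quantities that vanish in steady state is the idea of the velocity algorithm \cite{Kaminer}. The shifted grids are Kolmogorov's \cite{Kolmogorov}. The size bounds use the approximation results of \cite{Siegel,Yarotsky} and the counting method of \cite{Goldberg,Yarotsky}.

Section \ref{sec:PS} formulates the problem, and Section \ref{sec:OSA} develops the controller to be imitated. Section \ref{sec:Training} defines the training labels. Section \ref{sec:NN} proves the main theorem, and Section \ref{sec:Size} proves the size bounds. Section \ref{sec:Example} treats an example, and Section \ref{sec:Con} discusses limitations.

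\paragraph*{Notation} The symbol $\nm{\cdot}$ stands for the Euclidean norm and the induced matrix norm, and $\nm{x}_Q^2=x^\top Qx$. Symmetric matrices are ordered by $\preceq$. For $s>0$, $C^s$ is the H\"older space of order $s$. The letters $c$ and $C$ denote positive constants that may change between occurrences. All $o(\cdot)$ terms are uniform in the reference.

\section{Problem Statement}\label{sec:PS}

We study the system
\begin{equation}\label{eq:system}
x(t+1)=F\big(x(t),u(t)\big)+w(t),\qquad F(x,u)=f(x)+g(x)u,
\end{equation}
with output $y=h(x,u)$. The state must remain in an open set $\cX\subseteq\R^n$, and the input in a compact convex set $\cU\subset\R^p$. The signal $w$ collects disturbances and model errors, and satisfies $\nm{w(t)}\le\delta$. The system of \cite{LSH} has $w=0$.

The reference lies in a compact set $\cR\subset\R^m$ and obeys $r(t+1)=\sigma(r(t))$, where $\sigma:\cR\to\cR$ is continuous. The \emph{set-point case} of \cite{LSH} is $\sigma(r)=r$; other choices of $\sigma$ generate moving references.

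\begin{assumption}\label{as:SS}
There is a continuous map $r\mapsto(\bar x_r,\bar u_r)\in\cX\times\inte\cU$ with $\bar x_{\sigma(r)}=F(\bar x_r,\bar u_r)$. The functions $f$ and $g$ are continuous on $\cX$, and continuously differentiable near $\{\bar x_r:r\in\cR\}$.
\end{assumption}

We call $(\bar x_r,\bar u_r)$ the steady state. In the set-point case, it is chosen so that $h(\bar x_r,\bar u_r)=r$. Throughout,
\[
e=x-\bar x_r,\qquad v=u-\bar u_r,\qquad A_r=\frac{\partial F}{\partial x}(\bar x_r,\bar u_r),\qquad B_r=g(\bar x_r).
\]

\begin{assumption}\label{as:Stab}
For all $r(0)\in\cR$ and $\xi(0)\in\R^n$, some sequence $v(t)\in\R^p$ drives the solution of $\xi(t+1)=A_{r(t)}\xi(t)+B_{r(t)}v(t)$ to zero.
\end{assumption}

For set-points, this says that $(A_r,B_r)$ is stabilizable. If, in addition, $g$ is constant, it is \cite[Assumption 1]{LSH} restricted to the steady states. Assumptions 2 and 3 of \cite{LSH} are not needed.

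Let $\Phi\subseteq\cX\times\cR$ be the set of pairs $(x(0),r(0))$ for which, with $w=0$, some input sequence in $\cU$ keeps the state in $\cX$ and gives $e(t)\to0$.

Performance is measured by a continuous stage cost $\ell:\cX\times\cU\times\cR\to[0,\infty)$. We require that $\ell$ has compact sublevel sets, vanishes only where $(e,v)=0$, and equals $\nm{e}_{Q_x}^2+\nm{v}_{Q_u}^2$ for small $(e,v)$, where $Q_x,Q_u\succ0$. If $\cX=\R^n$, the quadratic cost itself qualifies. Otherwise, one can add the barrier $\max\{0,1/\mathrm{dist}(x,\partial\cX)-1/b\}$ with a small $b>0$. With $\ell=\infty$ for $x\notin\cX$, define
\[
V(x,r)=\inf\Big\{\sum_{t=0}^\infty\ell\big(x(t),u(t),r(t)\big):\ x(0)=x,\ r(0)=r,\ u(t)\in\cU,\ w=0\Big\}.
\]

\begin{problem}\label{prob}
Given a compact set $\cK\subset\Phi$ and $\eta\in(0,1]$, find a memoryless NN-based controller that, for $w=0$ and every initial pair in $\cK$, respects the constraints, drives $(e,v)$ to zero exponentially, and has cost at most $(1+\eta)V$.
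\end{problem}

\section{One-Step-Ahead Predictive Control}\label{sec:OSA}

\subsection{Control Structure}\label{sec:Structure}

We first explain why the controller imitated in \cite{LSH} has to be replaced. With $x^+=\frac{\partial f}{\partial x}(x)x+g(x)u$, it solves
\begin{equation}\label{eq:old}
\min_{u,\;P\succ0}\ \nm{x^+-\bar x_r}_{Q_x}^2+\nm{v}_{Q_u}^2+\nm{e}_P^2
\quad\text{s.t.}\quad \nm{x^+-\bar x_r}_P\le\nm{e}_P-\theta\nm{e}.
\end{equation}
Let $\delta_{\rm lin}$ bound $\Vert f(x)-\frac{\partial f}{\partial x}(x)x\Vert$, let $\Delta_u$ bound the input error of the NN, and let $\bar\lambda$ bound the eigenvalues of $P$. The number $\vartheta$ in \cite{LSH} is a fraction whose numerator is at least $\bar\lambda^{1/2}(3\delta_{\rm lin}+\nm{g(\bar x_r)}\Delta_u)$ and whose denominator lies in $(0,\theta]$. The constraint in \eqref{eq:old} forces $\bar\lambda\ge\theta^2$ as soon as $e\neq0$. Hence, for every admissible $\theta$,
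\begin{equation}\label{eq:floor}
\vartheta\ge3\delta_{\rm lin}+\nm{g(\bar x_r)}\Delta_u .
\end{equation}
Moreover, the proof of \cite[Theorem 2]{LSH} uses the matrix chosen at time $t$ as a competitor at time $t+1$, where it need not be feasible. The following example shows that this gap cannot be closed.

\begin{proposition}\label{prop:Counter}
Consider the controllable system $x^+=(2x_1+x_2,\,u)$ on $\R^2$, with $\bar x_r=0$, $\bar u_r=0$, $Q_x=I$, $Q_u=1$, and any $\theta>0$. Problem \eqref{eq:old} has no minimizer if $x_1(2x_1+x_2)\ne0$. If it is solved to any fixed tolerance $\epsilon>0$, and the input is applied with error at most $\Delta_u$, then the closed loop has unbounded trajectories.
\end{proposition}

\begin{proof}
Every feasible pair has cost at least $J+2u^2$, where $J=(2x_1+x_2)^2+\theta^2\nm{x}^2$, and the inequality is strict if $x^+\ne0$. Let $x_1\neq0$. For all but one value of $u$, the vectors $x$ and $x^+$ are linearly independent. For any $\tau>0$, we can then choose $P\succ0$ with $\nm{x^+}_P=\tau$ and $\nm{x}_P=\theta\nm{x}+\tau$. So the infimum is $J$, which proves the first claim.

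It follows that the applied input satisfies $|u|\le b:=\sqrt{\epsilon/2}+\Delta_u$ while $x_1\ne0$. From $x(0)=(2b,0)$, induction gives $|x_2(t)|\le b$ and $x_1(t)\ge(2^t+1)b$.
\end{proof}

We therefore use the nonlinear prediction and the terminal cost $V$:
\begin{equation}\label{eq:teacher}
u^\ast\in\arg\min_{u\in\cU}\ \ell(x,u,r)+V\big(F(x,u),\sigma(r)\big).
\end{equation}
This problem is solved offline only. Its solution may be nonunique and discontinuous, in which case a continuous NN cannot approximate it uniformly. The next subsection replaces it by finitely many continuous laws.

\subsection{Theoretical Analysis}

Assumptions \ref{as:SS} and \ref{as:Stab} are in force in this subsection. The first lemma collects facts of a standard kind, in the uniform version that we need.

\begin{lemma}[Feasibility]\label{lem:V}
There are continuous matrices $S_r\succeq Q_x$, $D_r\succeq Q_u$, and $K_r$ such that
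\begin{equation}\label{eq:Ric}
\nm{e}_{Q_x}^2+\nm{v}_{Q_u}^2+\nm{A_re+B_rv}_{S_{\sigma(r)}}^2-\nm{e}_{S_r}^2=\nm{v-K_re}_{D_r}^2
\end{equation}
for all $e$ and $v$, and
\begin{equation}\label{eq:Vloc}
V(x,r)=\nm{e}_{S_r}^2+o(\nm{e}^2).
\end{equation}
The set $\Phi$ equals $\{V<\infty\}$ and is open in $\R^n\times\cR$. The function $V$ is continuous on $\Phi$ and has compact sublevel sets. On $\Phi$, the minimum in \eqref{eq:teacher} is attained and equals $V(x,r)$.
\end{lemma}

\begin{proof}
Apply Assumption \ref{as:Stab} to a basis of $\R^n$. For each $r(0)$, this gives a time $T$ and inputs, linear in $\xi(0)$, with $\nm{\xi(T)}\le\nm{\xi(0)}/3$. The same inputs give the factor $1/2$ for nearby references. By a finite cover of $\cR$ and concatenation, the linearized system can be steered to zero with quadratic cost at most $C\nm{\xi(0)}^2$, uniformly in $r(0)$.

Let $S^T_r\preceq CI$ be the $T$-step Riccati matrices with zero terminal cost. They are continuous in $r$ and nondecreasing in $T$. An optimal $T$-step trajectory satisfies $\nm{\xi(t)}^2\le C\nm{\xi(0)}^2/T$ at some $t<T$. Switching to the above inputs at that time shows that $S_r^{T'}\preceq S_r^T+(C/T)I$ for all $T'$. Thus $S^T_r$ converges uniformly to a continuous $S_r$. Passing to the limit in the Riccati recursion gives \eqref{eq:Ric}, with $D_r=Q_u+B_r^\top S_{\sigma(r)}B_r$ and $K_r=-D_r^{-1}B_r^\top S_{\sigma(r)}A_r$.

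Put $V_0(x,r)=\nm{e}^2_{S_r}$. By the conditions on the stage cost, $\ell\to0$ implies $(e,v)\to0$ uniformly in $r$. Hence \eqref{eq:Ric} gives
\[
\ell(x,u,r)+V_0\big(F(x,u),\sigma(r)\big)-V_0(x,r)=\nm{v-K_re}^2_{D_r}+o(\ell).
\]
Fix $\epsilon\in(0,1)$ and let $e$ be small. Under $v=K_re$, the function $V_0$ decreases by at least $(1-\epsilon)\ell$ at each step, so $V\le V_0/(1-\epsilon)$. Along a nearly optimal trajectory, all stage costs are therefore small. There, $V_0$ decreases by at most $(1+\epsilon)\ell$ at each step and tends to zero, so $V\ge V_0/(1+\epsilon)$. This proves \eqref{eq:Vloc}.

A finite cost forces $e(t)\to0$. Conversely, a trajectory with $e(t)\to0$ reaches the region where \eqref{eq:Vloc} applies. Hence $\Phi=\{V<\infty\}$. Next, truncate a nearly optimal input sequence at a late time. From nearby initial pairs, the same inputs keep the state in $\cX$, have nearly the same cost, and end with a small error. By \eqref{eq:Vloc}, $V$ is upper semicontinuous, and $\Phi$ is open.

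Finally, take a sequence of trajectories whose costs tend to a finite limit. All their triples $(x(t),u(t),r(t))$ eventually lie in one compact sublevel set of $\ell$. A diagonal subsequence converges to a trajectory, whose cost does not exceed the limit by Fatou's lemma. So the sublevel sets of $V$ are compact, $V$ is lower semicontinuous, and optimal trajectories exist. The last claim is then Bellman's principle.
\end{proof}

Fix $M>\max_{\cK}V$, and let $\Omega=\{V\le M\}\supseteq\cK$. By compactness and the local forms of $\ell$ and $V$, there are $0<\alpha\le\beta$ with
\begin{equation}\label{eq:ab}
\ell(x,u,r)\ge\alpha\big(\nm{e}^2+\nm{v}^2\big),\qquad V(x,r)\le\beta\nm{e}^2
\end{equation}
for $(x,r)\in\Omega$ and $u\in\cU$. Put $d=n+m$ and $u^L=\bar u_r+K_re$, and define
\[
H(x,r,u,w)=\ell(x,u,r)+V\big(F(x,u)+w,\sigma(r)\big)-V(x,r).
\]
In the next lemma, the function $\chi_j$ marks where the law $\pi_j$ may be used.

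\begin{lemma}[Continuous Laws]\label{lem:Laws}
For every $\epsilon>0$, there are $a,\rho,C_0>0$ and continuous maps $\pi_j:\Omega\to\inte\cU$ and $\chi_j:\Omega\to[0,1]$, $j=0,\dots,d$, such that on $\Omega$:
\begin{itemize}
\item[(a)] $\min_j\chi_j=0$;
\item[(b)] $\pi_j=u^L$ whenever $\nm{e}\le\rho/2$;
\item[(c)] if $\chi_j<1$, $u\in\cU$, and $\nm{u-\pi_j}+\nm{w}\le a$, then
\[
H(x,r,u,w)\le\epsilon\nm{e}^2+C_0\big(\nm{u-\pi_j}^2+\nm{w}^2\big).
\]
\end{itemize}
If \eqref{eq:teacher} has a continuous solution on $\Omega$, then one law $\pi_0$ with $\chi_0=0$ suffices.
\end{lemma}

\begin{proof}
By \eqref{eq:Ric} and \eqref{eq:Vloc},
\begin{equation}\label{eq:Hexp}
H=\nm{u-u^L}^2_{D_r}+2w^\top S_{\sigma(r)}(A_re+B_rv)+\nm{w}^2_{S_{\sigma(r)}}+o\big(\nm{(e,v,w)}^2\big).
\end{equation}
Since $v=K_re+(u-u^L)$, Young's inequality gives $\rho_0,C_1>0$ such that
\begin{equation}\label{eq:near}
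H\le\tfrac{\epsilon}{2}\nm{e}^2+C_1\big(\nm{u-u^L}^2+\nm{w}^2\big)
\end{equation}
whenever $\nm{e}\le\rho_0$ and $\nm{u-u^L}+\nm{w}\le\rho_0$. Take $\rho\le\rho_0$ so small that $u^L\in\inte\cU$ for $\nm{e}\le\rho$.

Let $\Gamma$ be the set of points $(x,r,u^\ast,0)$ with $(x,r)\in\Omega$ and $u^\ast$ solving \eqref{eq:teacher}. It is compact, being the set where the lower semicontinuous function $H(\cdot,\cdot,\cdot,0)$ is nonpositive on $\Omega\times\cU$. By Lemma \ref{lem:V}, $H$ vanishes on $\Gamma$ and is continuous near it. So there is $a_1>0$ such that, in $\Omega\times\cU\times\R^n$,
\begin{equation}\label{eq:far}
H\le\epsilon\rho^2/4\quad\text{within distance $a_1$ of }\Gamma .
\end{equation}

For $\tau>0$ and $\tau'=\tau/(2d+2)$, let the $j$th family of cubes in $\R^d$ be
\[
\tau\Big(i+\frac{j}{d+1}(1,\dots,1)\Big)+[0,\tau-\tau']^d,\qquad i\in\mathbb{Z}^d .
\]
Each coordinate of a point falls in a gap of at most one family. Hence the $d+1$ families cover $\R^d$. Let $\chi_j$ be the minimum of $1$ and $4/\tau'$ times the max-norm distance to the union of the $j$th family. Then (a) holds.

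Enlarge each cube by $\tau'/4$ in the max-norm and intersect it with $\Omega$; call the nonempty sets so obtained cells. The cells of the $j$th family are finitely many, compact, and disjoint, and they cover $\{\chi_j<1\}$. Call a cell outer if it contains a point with $\nm{e}>\rho$. Choose $\tau$ so small that all cells have diameter at most $a_1/3$, and $\nm{e}>\rho/2$ throughout each outer cell.

On each outer cell of the $j$th family, let $\pi_j$ be a constant in $\inte\cU$ within $a_1/3$ of a solution of \eqref{eq:teacher} at one point of the cell. On the other cells of the family, and on $\{\nm{e}\le\rho/2\}$, let $\pi_j=u^L$. This is a continuous map on a compact subset of $\Omega$. Extend it by Tietze's theorem, and project onto the convex hull of its original values, which is a compact subset of $\inte\cU$. Then (b) holds. With $a=\min\{\rho_0/2,a_1/3\}$ and $C_0=2C_1$, property (c) follows from \eqref{eq:far} on the outer cells and from \eqref{eq:near} on the others.

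Now suppose that $u^\ast$ is a continuous solution. By \eqref{eq:ab}, $\nm{u^\ast-\bar u_r}\le C\nm{e}$. Then \eqref{eq:Hexp} with $H=0$ and $w=0$ gives $\nm{u^\ast-u^L}=o(\nm{e})$. Let $\psi$ be a continuous cut-off equal to $1$ for $\nm{e}\le\rho/2$ and to $0$ for $\nm{e}\ge\rho$. For $b\in(0,1)$, put
\[
\pi_0=\psi u^L+(1-\psi)\big((1-b)u^\ast+b\bar u_r\big)\in\inte\cU .
\]
If $\rho$ and $b$ are small, then on $\{\nm{e}\le\rho\}$ we have $\nm{\pi_0-u^L}\le\rho_0/2$ and $2C_1\nm{\pi_0-u^L}^2\le\epsilon\nm{e}^2/2$. There, (c) follows from \eqref{eq:near}. With $\rho$ and $a_1$ fixed, reduce $b$ until $b\,\mathrm{diam}\,\cU\le a_1/3$. Then \eqref{eq:far} gives (c) on $\{\nm{e}\ge\rho\}$.
\end{proof}

From now on, $\pi_j$ and $\chi_j$ are the maps obtained for $\epsilon=\alpha\eta/4$.

\begin{theorem}[Stability and Convergence]\label{thm:Margin}
There are $\mu,\delta_0,c>0$ and $\lambda\in(0,1)$ with the following property. Let $\delta'\ge0$ and $\delta+\delta'\le\delta_0$. Suppose that, whenever $(x,r)\in\Omega$, the applied input lies in $\cU$ and satisfies
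\begin{equation}\label{eq:margin}
\nm{u-\pi_j(x,r)}\le\mu\nm{e}+\delta'\quad\text{for some $j$ with }\chi_j(x,r)<1 .
\end{equation}
Then every trajectory of \eqref{eq:system} that starts in $\Omega$ stays in $\Omega$, and
\[
\nm{e(t)}+\nm{v(t)}\le c\lambda^t\nm{e(0)}+c(\delta+\delta').
\]
If $\delta=\delta'=0$, its cost is at most $(1+\eta)V(x(0),r(0))$.
\end{theorem}

\begin{proof}
Let $\lambda^2=1-\alpha/(2\beta)$. Choose $\mu$ and $\delta_0$ so that
\[
2C_0\mu^2\le\epsilon,\qquad\mu\max_\Omega\nm{e}+\delta_0\le a,\qquad2C_0\delta_0^2\le(1-\lambda^2)M .
\]
Write $V_t$ and $\ell_t$ for the values along the trajectory, and put $b=2C_0(\delta+\delta')^2$. If $V_t\le M$, then Lemma \ref{lem:Laws}(c) and \eqref{eq:ab} give $H\le2\epsilon\nm{e}^2+b\le\eta\ell_t/(1+\eta)+b$. Thus
\begin{equation}\label{eq:decrease}
V_{t+1}\le V_t-\frac{\ell_t}{1+\eta}+b\le\lambda^2V_t+b\le M .
\end{equation}
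By induction, the trajectory stays in $\Omega$, and $V_t\le\lambda^{2t}\beta\nm{e(0)}^2+b/(1-\lambda^2)$. Since $V_{t+1}\ge0$, \eqref{eq:decrease} also gives $\ell_t\le2(V_t+b)$, and the error bound follows from \eqref{eq:ab}. For $b=0$, summing the first inequality in \eqref{eq:decrease} gives the cost bound.
\end{proof}

\section{Data Collection and NN Training}\label{sec:Training}

A NN trained on the laws $\pi_j$ would generally satisfy \eqref{eq:margin} only with $\delta'>0$. This section constructs labels for which a uniform error leads to $\delta'=0$.

Call a continuous map $z:\cX\times\cU\times\cR\to\R^q$ a \emph{residual} if it vanishes exactly where $(e,v)=0$, has a continuous derivative in $(x,u)$ near that set, and its Jacobian $Z_r$ with respect to $(x,u)$ at the steady state has full column rank. The choice $z=(e,v)$ is always available. In the set-point case, a second choice is the one-step-ahead prediction residual
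\begin{equation}\label{eq:residual}
z(x,u,r)=\big(F(x,u)-x,\ h(x,u)-r\big).
\end{equation}
It qualifies if $h$ is continuously differentiable, the steady state is unique, and the rank condition holds. It can be evaluated without knowing $\bar x_r$ or $\bar u_r$.

Fix a residual, and define
\[
\omega(x,r)=\min_{u\in\cU}\nm{z(x,u,r)},\qquad\zeta(x,u,r)=\big(z(x,u,r),\ \omega(x,r)u,\ \omega(x,r)\big)\in\R^{q+p+1}.
\]
On $\Omega\times\cU$, $\nm{z}$ lies between two positive multiples of $\nm{(e,v)}$. This follows from the rank condition near the steady states, and from compactness elsewhere. Also, $\nm{\pi_j-\bar u_r}\le C\nm{e}$ by Lemma \ref{lem:Laws}(b). Hence there are $c_0,c_1>0$ such that, on $\Omega$,
\begin{equation}\label{eq:omega}
\nm{e}/c_0\le\omega\le c_0\nm{e},\qquad\nm{\zeta(x,\pi_j,r)}\le c_1\omega .
\end{equation}

Let $G_r=[-K_r\ \ I](Z_r^\top Z_r)^{-1}Z_r^\top$, so that $G_rz=v-K_re+o(\nm{(e,v)})$. By Lemma \ref{lem:Laws}(b), $G_rz(x,\pi_j,r)=o(\nm{e})$. Therefore $\gamma_j=G_rz(x,\pi_j,r)/\omega$, extended by zero where $e=0$, is continuous on $\Omega$. For a design parameter $\theta>0$, the labels are the continuous matrices
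\begin{equation}\label{eq:labels}
P_j(x,r)=\theta I+\theta^2E_j^\top E_j,\qquad
E_j=\begin{bmatrix}G_r&0&-\gamma_j\\0&I&-\pi_j\\0&0&\chi_j\end{bmatrix},\qquad j=0,\dots,d .
\end{equation}
They are designed so that
\begin{equation}\label{eq:Ezeta}
E_j\zeta(x,u,r)=\Big(G_r\big(z(x,u,r)-z(x,\pi_j,r)\big),\ \ \omega(u-\pi_j),\ \ \omega\chi_j\Big).
\end{equation}
The construction uses solutions of \eqref{eq:teacher} at finitely many points, one for each outer cell. The NN receives $(x,r)$ and is trained to return symmetric matrices $\hat P_0,\dots,\hat P_d$ close to the labels.

\section{NN-Based Control}\label{sec:NN}

At each time, the controller evaluates the NN once and applies the input of any solution of
\begin{equation}\label{eq:controller}
\min_{0\le j\le d}\ \min_{u\in\cU}\ \zeta(x,u,r)^\top\hat P_j(x,r)\,\zeta(x,u,r).
\end{equation}
A solution exists because $\cU$ is compact. We describe the approximation error by numbers $\kappa\ge1$ and $\Delta\ge0$ such that
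\begin{equation}\label{eq:error}
\kappa^{-1}P_j-\Delta I\preceq\hat P_j\preceq\kappa P_j+\Delta I\quad\text{on }\Omega,\qquad j=0,\dots,d .
\end{equation}
For $\kappa=1$, this is the additive bound $\Vert\hat P_j-P_j\Vert\le\Delta$ of the type used in \cite{LSH}. No other property of the NN is assumed.

\subsection{Theoretical Analysis}

The following theorem solves Problem \ref{prob}.

\begin{theorem}[Exact Tracking]\label{thm:Main}
Let Assumptions \ref{as:SS} and \ref{as:Stab} hold, let $\cK\subset\Phi$ be compact, and let $\eta\in(0,1]$. There are $\theta_0,\delta_0,c>0$ and $\lambda\in(0,1)$ with the following property. Let $\kappa\geq1$ and $\Delta\geq0$ be arbitrary, let
\begin{equation}\label{eq:theta}
\theta\ge\max\{\theta_0\kappa^2,\ 2\kappa\Delta\},
\end{equation}
and use any NN satisfying \eqref{eq:error} in \eqref{eq:controller}. If $(x(0),r(0))\in\Omega\supseteq\cK$ and $\delta\le\delta_0$, then $x(t)\in\cX$ and $u(t)\in\cU$ for all $t$, and
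\begin{equation}\label{eq:main}
\nm{x(t)-\bar x_{r(t)}}+\nm{u(t)-\bar u_{r(t)}}\le c\lambda^t\nm{x(0)-\bar x_{r(0)}}+c\delta .
\end{equation}
For $\delta=0$, the tracking error thus converges to zero, and the cost is at most $(1+\eta)V(x(0),r(0))$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:Margin}, it suffices to verify \eqref{eq:margin} with $\delta'=0$. Fix $(x,r)\in\Omega$, let $(j,u)$ solve \eqref{eq:controller}, and put $\zeta=\zeta(x,u,r)$. By Lemma \ref{lem:Laws}(a), there is $k$ with $\chi_k=0$. The vector $\zeta'=\zeta(x,\pi_k,r)$ satisfies $E_k\zeta'=0$ by \eqref{eq:Ezeta}. Optimality of $(j,u)$, together with \eqref{eq:omega}, \eqref{eq:error}, and $\Delta\le\theta/(2\kappa)$, gives
\begin{equation}\label{eq:compare}
\frac{\theta}{2\kappa}\nm{\zeta}^2+\frac{\theta^2}{\kappa}\nm{E_j\zeta}^2
\le\zeta^\top\hat P_j\zeta\le\zeta'^\top\hat P_k\zeta'
\le(\kappa\theta+\Delta)\nm{\zeta'}^2\le2\kappa\theta c_1^2\omega^2 .
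\end{equation}
If $e=0$, then $\omega=0$ and $\zeta=0$. So $u=\bar u_r=\pi_k$, and \eqref{eq:margin} holds.

Let $e\ne0$, so that $\omega>0$, and put $\nu=c_1\sqrt{2/\theta_0}$. By \eqref{eq:theta} and \eqref{eq:compare}, $\nm{E_j\zeta}\le\nu\omega$. The three blocks of \eqref{eq:Ezeta} then give
\begin{equation}\label{eq:three}
\nm{G_r\big(z(x,u,r)-z(x,\pi_j,r)\big)}\le\nu c_0\nm{e},\qquad\nm{u-\pi_j}\le\nu,\qquad\chi_j\le\nu .
\end{equation}

At each steady state, $\partial(G_rz)/\partial u=I$. By compactness of $\cR$, there is $\rho_1\in(0,\rho/2]$, independent of $\theta$ and of the NN, such that $\nm{\partial(G_rz)/\partial u-I}\le1/2$ at all points with $\nm{e}\le\rho_1$ and $\nm{u-u^L}\le\rho_1$. Choose $\theta_0$ so large that
\[
\nu<\min\{1,\rho_1\},\qquad\nu\max\{2c_0,1/\rho_1\}\le\mu .
\]
Then $\chi_j<1$. It remains to bound $\nm{u-\pi_j}$.
\begin{itemize}
\item If $\nm{e}>\rho_1$, the second inequality in \eqref{eq:three} gives $\nm{u-\pi_j}\le\nu\nm{e}/\rho_1\le\mu\nm{e}$.
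\item If $\nm{e}\le\rho_1$, then $\pi_j=u^L$, and the derivative bound holds on the segment from $\pi_j$ to $u$. Integrating along this segment and using the first inequality in \eqref{eq:three}, we obtain $\nm{u-\pi_j}/2\le\nu c_0\nm{e}$. Hence $\nm{u-\pi_j}\le\mu\nm{e}$.
\end{itemize}
In both cases, \eqref{eq:margin} holds with $\delta'=0$.
\end{proof}

\begin{remark}
The labels grow with $\theta$, so increasing $\theta$ does not make a given $\Delta$ free to attain. The substance of Theorem \ref{thm:Main} is that a fixed, nonzero relative error causes no tracking error at all. Since ReLU networks approximate continuous functions uniformly on compact sets \cite{Leshno}, a finite ReLU network satisfying \eqref{eq:error} exists for every $\theta$ and every $\Delta>0$.
\end{remark}

\begin{remark}
Conditions \eqref{eq:error} and \eqref{eq:theta} imply $\hat P_j\succ0$. If $z$ is affine in $u$, computing $\omega$ and solving \eqref{eq:controller} amounts to $d+2$ convex quadratic minimizations over $\cU$. This is always so for $z=(e,v)$, and it is so for \eqref{eq:residual} when $h$ is affine in $u$.
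\end{remark}

The uniform bound \eqref{eq:error} can be replaced by a condition on the training data alone.

\begin{corollary}\label{cor:Data}
Let $\theta\ge\theta_0$. There is a finite set $\mathbb{D}\subset\Omega$ with the following property. Suppose that the mean of $\sum_j\Vert\hat P_j-P_j\Vert^2$ over $\mathbb{D}$ is at most $\theta^2/(16|\mathbb{D}|)$, and that the NN in \eqref{eq:controller} is evaluated at a point of $\mathbb{D}$ nearest to $(x,r)$. Then the conclusions of Theorem \ref{thm:Main} hold.
\end{corollary}

\begin{proof}
By uniform continuity, we can choose $\mathbb{D}$ so that passing to a nearest point changes each label by at most $\theta/4$. The loss bound makes the error at each point of $\mathbb{D}$ at most $\theta/4$. So \eqref{eq:error} and \eqref{eq:theta} hold with $\kappa=1$ and $\Delta=\theta/2$.
\end{proof}

\subsection{Region of Attraction}

Theorem \ref{thm:Main} provides an invariant region of attraction that contains any prescribed compact subset of $\Phi$. Neither this range nor Assumption \ref{as:Stab} can be improved.

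\begin{theorem}[Necessity]\label{thm:Nec}
Let Assumption \ref{as:SS} hold, and let $\delta=0$. Suppose that some controller, possibly with memory, respects the constraints and achieves \eqref{eq:main} on $\cK$ and on a neighborhood of $\{(\bar x_r,r):r\in\cR\}$. Then $\cK\subseteq\Phi$, and Assumption \ref{as:Stab} holds.
\end{theorem}

\begin{proof}
The inclusion follows from the definition of $\Phi$. Fix $r(0)$ and $\xi\in\R^n$, and start at $x(0)=\bar x_{r(0)}+\tau\xi$ with a small $\tau>0$. By \eqref{eq:main}, $(e(t),v(t))/\tau$ has norm at most $c\lambda^t\nm{\xi}$. Along a sequence $\tau\to0$, it converges for every $t$. By differentiability of $F$, the limit solves the linearized system from $\xi$, and it tends to zero.
\end{proof}

\begin{remark}
The condition $\cK\subseteq\Phi$ does not follow from the assumptions of \cite{LSH}. The system $x^+=1+(x-1)u$ satisfies them and has the steady state $(\bar x,\bar u)=(0,1)$, yet no input moves the state $x=1$.
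\end{remark}

\begin{remark}
Compactness of $\cU$ does not exclude unconstrained inputs. The set $\Phi$ is open and grows with $\cU$. Hence a compact set of pairs that can be steered with unconstrained inputs lies in $\Phi$ once $\cU$ is a large enough ball.
\end{remark}

\section{Network Size and Tracking Error}\label{sec:Size}

We now return to the architecture of \cite{LSH}, in which the NN maps $(x,r)$ directly to the applied input. A network is a directed acyclic graph. Each hidden neuron applies the ReLU $\max\{0,\cdot\}$ or the threshold $\mathbf{1}_{(0,\infty)}$ to an affine function of its predecessors, and the outputs are affine. The size is the number of weights and biases, whose magnitudes are unrestricted.

The \emph{error} of a network is the supremum of $\limsup_{t\to\infty}\nm{e(t)}$ over initial pairs in $\cK$ and disturbances bounded by $\delta$. It is infinite if a constraint can be violated. Let $\vartheta(W,\delta)$ be the infimum of the error over networks of size at most $W$. Let $\vartheta_{\rm ReLU}(W,\delta)$ be the same infimum over networks without threshold neurons.

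We use three known results.
\begin{itemize}
\item[(R1)] A function in $C^s([0,1]^m)$ is approximated by ReLU networks of fixed width and depth $L$, hence of size $O(L)$, with uniform error $O(L^{-2s/m})$ \cite{Siegel}.
\item[(R2)] On a bounded square, the product of two numbers is approximated to accuracy $\epsilon$ by a ReLU network of size $O(\log(1/\epsilon))$ \cite[Proposition 3]{Yarotsky}.
\item[(R3)] A list of $J\ge W$ real polynomials of degree at most $D$ in $W$ variables takes at most $(CDJ/W)^W$ sign vectors in $\{-1,0,1\}^J$, where $C$ is absolute \cite{Warren,Goldberg}.
\end{itemize}

\subsection{Upper Bound}

\begin{theorem}\label{thm:Upper}
Let Assumptions \ref{as:SS} and \ref{as:Stab} hold, and let $\cK\subset\Phi$ be compact. Suppose that $r\mapsto(\bar x_r,\bar u_r)$ extends to a $C^s$ map on a cube containing $\cR$, for some $s>0$. Then, for all sufficiently large $W$ and sufficiently small $\delta\ge0$,
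\[
\vartheta(W,\delta)\le C\big(\delta+W^{-2s/m}\big),
\]
and $n+m+1$ threshold neurons suffice. If \eqref{eq:teacher} has a continuous solution on $\Omega$, the same bound holds for $\vartheta_{\rm ReLU}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:Laws}(b), the matrix $L_j=K_r+(\pi_j-u^L)e^\top/\nm{e}^2$, with $L_j=K_r$ at $e=0$, is continuous on $\Omega$. It satisfies $\pi_j=\bar u_r+L_je$. Take $\mu'\in(0,\mu]$ such that $2\mu'\max_\Omega\nm{e}$ is less than the distance from the values of the $\pi_j$ to $\partial\cU$. Fix ReLU networks $\hat L_j$ and $\hat\chi_j$ with $\Vert\hat L_j-L_j\Vert\le\mu'$ and $|\hat\chi_j-\chi_j|<1/2$ on $\Omega$.

Let $b_j=\mathbf{1}_{(0,\infty)}(1/2-\hat\chi_j)$. At least one $b_j$ equals $1$, and $b_j=1$ implies $\chi_j<1$. The numbers $b_j'=\max\{0,b_j-\sum_{i<j}b_i\}$ select the first such index. For $b\in\{0,1\}$ and $|y|\le Y$, we have
\[
by=\max\{0,y-Y(1-b)\}-\max\{0,-y-Y(1-b)\}.
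\]
So a network whose size does not depend on $W$ computes the bounded matrix $\hat L=\sum_jb'_j\hat L_j$ on $\Omega$. If one law suffices, take $\hat L=\hat L_0$, which needs no threshold neuron.

By (R1), networks of total size at most $W/2$ compute $\hat x_r$ and $\hat u_r$ within $CW^{-2s/m}$ of $\bar x_r$ and $\bar u_r$. By (R2), a further $O(\log W)$ weights produce an output $u$ within $W^{-2s/m}$ of $\hat u_r+\hat L(x-\hat x_r)$. For the selected index $j$,
\[
\nm{u-\pi_j}\le\mu'\nm{e}+CW^{-2s/m}.
\]
For large $W$, the total size is at most $W$, and $u\in\cU$. Theorem \ref{thm:Margin} with $\delta'=CW^{-2s/m}$ gives the result.
\end{proof}

\subsection{Lower Bound}

Lower bounds for function approximation do not apply directly here. The loop evaluates the network infinitely often, and the plant state can carry information between evaluations. The proof below shows that the long-run behavior is nevertheless determined by a limited number of single evaluations.

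\begin{theorem}\label{thm:Lower}
Let $m\ge1$, and let $s>1$ be a noninteger. There are a set-point problem satisfying all hypotheses of Theorem \ref{thm:Upper}, including continuity of the solution of \eqref{eq:teacher}, and a constant $c>0$ such that, for every $W\ge1$,
\begin{align*}
\vartheta_{\rm ReLU}(W,\delta)&\ge c\big(\delta+W^{-2s/m}\big)&&\text{for all }\delta\ge0,\\
\vartheta(W,\delta)&\ge c\big(\delta+W^{-2s/m}\big)&&\text{for all }\delta\ge2^{-W}.
\end{align*}
\end{theorem}

\begin{proof}
\emph{The system.} Let $\psi:\R^m\to[0,1]$ be smooth, supported in $(0,1)^m$, and equal to $1$ at the center of that cube. For signs $\epsilon_{k,i}=\pm1$ to be chosen, put
\[
\varphi(r)=b\sum_{k\ge1}4^{-ks}\sum_{i\in\{0,\dots,4^k-1\}^m}\epsilon_{k,i}\,\psi(4^kr-i).
\]
The derivatives of order $l$ of the $k$th layer are bounded by $C_lb\,4^{k(l-s)}$. For $l=\lfloor s\rfloor$ and $0<\tau\le1$, we have $\sum_k4^{k(l-s)}\min\{1,4^k\tau\}\le C\tau^{s-l}$. Hence $\varphi\in C^s$. Fix $b>0$ so small that $|\varphi|\le1/2$ and $\nm{\nabla\varphi}\le1/2$ for all choices of signs. Then $\Psi(r)=(r_1+\varphi(r),r_2,\dots,r_m)$ is a $C^1$ diffeomorphism of $\R^m$.

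Take $n=1$, $p=m$, and
\[
x(t+1)=u_1(t)+w(t),\qquad h(x,u)=\Psi^{-1}(x,u_2,\dots,u_m),
\]
with $\cX=\R$, $\cU=[-2,2]^m$, $\cR=[0,1]^m$, $\cK=[-2,2]\times\cR$, and a quadratic cost. The unique steady state is $\bar x_r=r_1+\varphi(r)$, $\bar u_r=\Psi(r)$. The solution of \eqref{eq:teacher} is $u^\ast=\bar u_r$, and all hypotheses hold. At each step, one of the disturbances $\pm\delta$ gives $|e(t+1)|\ge\delta$. It therefore remains to prove the lower bound $cW^{-2s/m}$.

\emph{Counting.} Write $\cN(x,r)$ for the first output of a network. A test is a question of the form ``is $\cN(x,r)\ge x'$?'', with $x$, $r$, and $x'$ fixed. We claim that a list of $T\ge1$ tests has at most
\begin{equation}\label{eq:count}
2^{C(W^2+W\log_2T)}
\end{equation}
answer vectors over all networks of size at most $W$, where $C$ depends only on $m$. Indeed, such networks have at most $W$ non-input neurons, so there are at most $2^{CW^2}$ architectures. Fix one of them. For each test and each on/off pattern of the hidden neurons, the pre-activations and $\cN(x,r)-x'$ are polynomials of degree at most $W$ in the parameters. The signs of these at most $TW2^W$ polynomials determine the actual patterns, neuron by neuron, and hence the answers. Now (R3) gives \eqref{eq:count}.

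\emph{Decoding one layer.} Suppose that the signs of the layers before the $k$th are fixed. Let $N=4^{km}$, and let $r^i$ be the centers of the $N$ cubes of the $k$th layer. Let $y_i\in[-2,2]$ be $r^i_1$ plus the contribution of the earlier layers at $r^i$. The later layers contribute at most $b4^{-ks}/3$ in absolute value. So, whatever their signs are,
\begin{equation}\label{eq:decode}
|x-\bar x_{r^i}|<b4^{-ks}/2\quad\Longrightarrow\quad\mathrm{sign}(x-y_i)=\epsilon_{k,i}.
\end{equation}
Put $W_k=\lfloor c_2\sqrt N\rfloor$, with $c_2>0$ to be fixed, and $\Lambda=2^{-W_k}\mathbb{Z}\cap[-2,2]$. Consider the $T=N(1+|\Lambda|^2)$ tests
\[
\cN(y_i,r^i)\ge y_i,\qquad\cN(x,r^i)\ge x'\quad(x,x'\in\Lambda).
\]
They do not depend on the signs of layer $k$ or of later layers. Suppose that a network of size at most $W\le W_k$ has error less than $b4^{-ks}/2$. The input constraint implies that $\cN(\cdot,r^i)$ maps $[-2,2]$ into itself. In each of the following cases, the answers determine all signs $\epsilon_{k,i}$.
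\begin{itemize}
\item \emph{The network has no threshold neurons.} Every fixed point of $\cN(\cdot,r^i)$ in $[-2,2]$ is a constant trajectory with $w=0$, so \eqref{eq:decode} applies to it. If $\cN(y_i,r^i)\ge y_i$, the intermediate value theorem gives a fixed point in $[y_i,2]$, and thus $\epsilon_{k,i}=1$. Otherwise, there is a fixed point in $[-2,y_i]$, and $\epsilon_{k,i}=-1$.
\item \emph{The disturbance bound satisfies $\delta\ge2^{-W}$.} The disturbance can then round $\cN(x,r^i)$ down to $\Lambda$ at every step. The answers determine the entire resulting trajectory from $x(0)=0$. By \eqref{eq:decode}, $\epsilon_{k,i}$ is the sign of $x(t)-y_i$ for all large $t$.
\end{itemize}

\emph{Choice of the signs.} We have $\log_2T\le\log_2N+2W_k+5$. By \eqref{eq:count}, we can fix $c_2$ and $k_0$ so that, for all $k\ge k_0$, we have $W_k\ge1$ and the two decoding rules together produce fewer than $2^N$ sign vectors. Choose the layers with $k<k_0$ arbitrarily. For $k=k_0,k_0+1,\dots$ in turn, choose a sign vector that neither rule produces. For the resulting system, and in either case above, every network of size at most $W\le W_k$ has error at least $b4^{-ks}/2$.

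Given $W$, take the least $k\ge k_0$ with $W\le W_k$. Then $4^{km}\le CW^2$, so the error is at least $cW^{-2s/m}$.
\end{proof}

\begin{remark}
For this system, \eqref{eq:residual} is a residual. Thus, with $\delta=0$, directly applied ReLU networks have an optimal error of exact order $W^{-2s/m}$, whereas one fixed ReLU network in \eqref{eq:controller} has error zero. Theorem \ref{thm:Lower} makes no claim about threshold networks when $\delta<2^{-W}$.
\end{remark}

\section{Example}\label{sec:Example}

The inverted pendulum of \cite{LSH} is
\[
x_1^+=x_1+Tx_2,\qquad x_2^+=x_2+T(g_0\sin x_1+u),\qquad y=x_1,
\]
with $T=0.1$, gravitational acceleration $g_0=9.81$, and $\cK=[-5,5]^2\times[-1,1]$. Evaluating the linearization error at $x_1=\pi$ gives $\delta_{\rm lin}\ge Tg_0\pi>3$. By \eqref{eq:floor}, the bound of \cite{LSH} exceeds $9$ for every admissible $\theta$, although $\nm{e}<8$ on all of $\cK$.

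Now take $\cX=\R^2$. The steady state is $\bar x_r=(r,0)$, $\bar u_r=-g_0\sin r$, and its linearization is controllable. Every state reaches $\bar x_r$ in two steps: choose $u(0)$ so that $x_2(1)=(r-x_1(1))/T$, and $u(1)$ so that $x_2(2)=0$. Hence $\cK\subset\Phi$ when $\cU$ is a large interval. The map \eqref{eq:residual} is
\[
z=\big(Tx_2,\ T(g_0\sin x_1+u),\ x_1-r\big).
\]
It vanishes only at the steady state, has an invertible Jacobian, and is affine in $u$. By Theorem \ref{thm:Main}, one finite ReLU network and five scalar quadratic minimizations per step give exact exponential tracking on all of $\cK$, with cost at most $(1+\eta)V$.

\section{Conclusion}\label{sec:Con}

This paper replaced the ultimate bound of \cite[Theorem 3]{LSH} by exponential convergence to zero, together with constraint satisfaction and a nearly optimal cost. The result holds for an inexact NN under stabilizability and steerability conditions that are necessary. For networks whose output is applied directly, the tracking error was shown to be $O(\delta+W^{-2s/m})$, and this order was shown to be sharp for noninteger $s>1$.

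The results have three limitations. The constants come from compactness arguments and are not explicit. The part of the network that does not depend on the accuracy, and the dataset of Corollary \ref{cor:Data}, may be exponentially large in $n+m$. Finally, the labels require offline solutions of a nonconvex optimal control problem, and no claim is made that a particular training algorithm reaches the required accuracy.

\end{document}
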